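# Goal Achievement in Partially Known Domains without Observing the State

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much trial and error an agent needs to reach a goal in a STRIPS domain whose effects and initial state are unknown. The agent cannot restart. It senses only whether each action succeeded and, when a plan ends, the goal fluents. The previous bound for this problem assumes that every fluent is observed at regular intervals, and we remove that assumption.

We assign each domain a number $w$, its *opacity*, and give a SAT-based algorithm of which roughly $|\mathcal A|^{w+2}$ plans fail over its whole life, where $\mathcal A$ is the set of actions. Every other plan that it executes is optimal. The exponent is the best possible for every $w$. Opacity is zero when actions are 1:1. It is at most the length of a precondition when actions delete only what they require, or when they can be undone. Achieving goals can thus take polynomially many failures in domains where identifying the action model takes exponentially many actions. We also give upper and lower bounds for unknown preconditions.

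## 1 Introduction

An agent in an unfamiliar environment often sees almost none of what its actions do. A program that submits a form to a web service may change records that it is never shown. It finds out much later, when another request is accepted or refused. Even then, it is not told which earlier action was responsible.

Chang and Amir (2006) posed the problem of reaching a goal under these conditions, for STRIPS actions with known preconditions and unknown effects. Their agent repeatedly executes a shortest plan that works in some world consistent with its experience. They proved that it terminates. To bound its number of actions, they assumed that *every* fluent is observed once in every $k$ steps. They doubted that a useful bound could be had without this or some other assumption. Yet the assumption excludes the web agent above, and any domain with even one permanently hidden fluent.

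This paper gives a bound for all STRIPS domains with no such assumption, and shows that its exponent is optimal. The exponent depends on the *silent* effects of the domain, those on fluents that the action's precondition does not mention. Any number of silent effects on a precondition literal add just one to the exponent, provided that all of them are helpful or that none is redundant. Each exception adds one more. The total, which we call opacity, is at most 3 in the usual encodings of Blocksworld, Gripper and Logistics, at every size.

Our algorithm keeps no belief state. For each action it keeps a linear subspace, spanned by vectors that summarize the histories after which the action failed. It executes a shortest plan that avoids these subspaces, and each failure enlarges one of them.

The proof must show that a correct plan is never excluded, and it has three steps. First, a hidden literal is true exactly when a certain linear form in recent action counts is nonzero. Second, a product of such forms is linear in the tensor product of the counts. The agent can therefore learn from a failure without finding the literal to blame. Third, literals without silent effects can be left out of the product, because the agent cannot change one without discovering its old value.

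Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states its guarantees, and Section 5 gives lower bounds. Proofs are in the Appendix.

## 2 Problem definition

We follow the model of Chang and Amir. A *planning domain* consists of:

- A finite set $\mathcal P$ of fluents. A state assigns a truth value to each.
- A finite set $\mathcal A$ of actions. Each action $a$ has a precondition $\mathsf{pre}(a)$ and an effect, both consistent sets of literals.
- An initial state $s^{(0)}$.
- A goal $G$, built from literals with $\wedge$ and $\vee$.

An attempted action succeeds if its precondition holds, and then makes its effect literals true. Otherwise it fails and the state is unchanged. *Reachable* always means reachable from $s^{(0)}$.

The agent knows $\mathcal P$, $\mathcal A$, $G$ and the preconditions. It knows nothing about the effects or $s^{(0)}$. After each attempt it is told whether the action succeeded. A *plan* is a sequence of actions, possibly empty, and is abandoned at its first failed action. If a plan runs to its end, the agent sees the fluents of $G$. A plan *fails* if one of its actions fails or if $G$ is false at its end.

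Let $m\ge1$ bound the size of the preconditions, and let $g$ be the number of distinct literals in $G$. Let $d(s)$ be the length of a shortest plan that achieves $G$ from $s$, and let $r$ be the maximum of $d(s)$ over reachable states. A *test* is the precondition of an action, or a set $\{\ell\}$ where $\ell$ is a literal of $G$.

A *history* is a list consisting of the symbol $\mathsf{start}$ followed by actions. It is *executable* if these actions succeed in order from $s^{(0)}$. A literal *holds at* an executable history if it holds in the resulting state. The agent's own history lists its successful actions.

**Example 2.1.** A door has a concealed bolt and three buttons. The actions $\mathsf{press}_1,\mathsf{press}_2,\mathsf{press}_3$ have empty preconditions. The action $\mathsf{leave}$ requires $\mathsf{unbolted}$ and adds the goal fluent $\mathsf{outside}$. Both fluents are initially false. The agent never sees the bolt and does not know what the buttons do. □

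### 2.1 Measuring Hidden Effects

An action *mentions* a fluent $f$ if $f$ or $\neg f$ is in its precondition. Otherwise it is *silent* for $f$.

**Definition 2.2.** Let $\ell$ be a literal on the fluent $f$.

1. $\ell$ is *guarded* if no action that is silent for $f$ changes $f$ in any reachable state.
2. A *threat* to $\ell$ is an action, silent for $f$, that turns $\ell$ from true to false in some reachable state.
3. An *eraser* of $\ell$ is an action, silent for $f$, that has an effect on $f$ and is executable both in a reachable state where $f$ is true and in one where $f$ is false.

The *opacity* of $\ell$ is $0$ if $\ell$ is guarded, and otherwise is
$$1+\min(\text{number of threats to }\ell,\ \text{number of erasers of }\ell).$$
The opacity of a test is the sum over its literals. The opacity of the domain is the maximum over its tests.

**Example 2.3.** In Example 2.1, suppose that $\mathsf{press}_3$ withdraws the bolt and the other buttons do nothing. There are no threats, and the opacity is 1. If the other two buttons close the bolt, then $\mathsf{unbolted}$ has two threats and three erasers, and the opacity is 3. □

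## 3 Planning and Execution Algorithm

Algorithm 1 maintains its history $h$ and a subspace $V_b$ for each test $b$. It uses a vector $\Phi_b(h)$, the *signature* of $h$ for $b$, which is defined in Section 3.1. All linear algebra is over the rationals.

> **Algorithm 1** BLIND-PLAN-AND-EXECUTE($w,G$)
>
> **Inputs** A bound $w$ on the opacity, goal $G$
>
> 1. Set $h\leftarrow(\mathsf{start})$, and $V_b\leftarrow\{0\}$ for every test $b$.
> 2. Let $\pi$ be a shortest promising plan from $h$ (Section 3.2).
> 3. Attempt each action $a$ of $\pi$ in turn.
>    - (a) If $a$ succeeds, append it to $h$.
>    - (b) If $a$ fails, extend $V_{\mathsf{pre}(a)}$ by $\Phi_{\mathsf{pre}(a)}(h)$ and go to step 2.
> 4. Observe the fluents of $G$. If $G$ holds, return *Success*.
> 5. For each false literal $\ell$ of $G$, extend $V_{\{\ell\}}$ by $\Phi_{\{\ell\}}(h)$. Go to step 2.

If the agent is later given another goal, it resumes at step 2. Like Chang and Amir, we exclude dead ends.

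**Condition 3.1.** The goal can be achieved from every reachable state.

### 3.1 Learning from Failures

Signatures are built from two kinds of data. Both depend only on the history and the preconditions, and both are defined whether or not the history is executable. For a fluent $f$, let $\mathcal A_f$ consist of $\mathsf{start}$ and the actions that mention $f$.

**Windows.** Let $\ell$ be a literal on $f$ and let $C\subseteq\mathcal A$. Call the members of $\mathcal A_f\cup C$ *anchors*. The *window* of $h$ is the suffix that begins with its last anchor. The vector $v_{\ell,C}(h)\in\mathbb Z^{|\mathcal A|+1}$ counts the occurrences of each action, and of $\mathsf{start}$, in the window.

**The ledger.** Consider the subsequence of $h$ formed by the members of $\mathcal A_f$. For $a\in\mathcal A_f$, the *entry* $(f,a)$ is *filled* if $a$ occurs in this subsequence and its first occurrence has a successor there. The entry then holds the value of $f$ that this successor requires. Extending $h$ never alters a filled entry.

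A literal on $f$ is *doubted* at $h$ if the entry $(f,a)$ is filled and contradicts the literal, where $a$ is the last member of the subsequence. The *epoch* of a test $b$ at $h$ is the number of filled entries for the fluents of $b$. It lies between $0$ and $m(|\mathcal A|+1)$.

**Definition 3.2.** A *pattern* for a test $b$ is a subset $J\subseteq b$ together with sets $C_\ell\subseteq\mathcal A$, for $\ell\in J$, such that $\sum_{\ell\in J}(1+|C_\ell|)\le w$. The signature $\Phi_b(h)$ has one block for each possible epoch $e$ and each pattern. The block equals
$$\bigotimes_{\ell\in J}v_{\ell,C_\ell}(h)$$
if $e$ is the epoch of $b$ at $h$ and no literal of $b\setminus J$ is doubted at $h$. Otherwise the block is zero. An empty tensor product is the scalar $1$.

To bound the dimension, give a literal cost $1+|C_\ell|$ if it is in $J$, and cost $0$ otherwise. There are at most $\binom{m+w}{w}$ assignments of costs. A literal of cost $c\ge1$ has at most $|\mathcal A|^{c-1}$ choices of $C_\ell$, and it multiplies the length of the block by $|\mathcal A|+1$. Each epoch therefore has at most $\binom{m+w}{w}(|\mathcal A|+1)^w$ coordinates. Summing over epochs and tests, the total dimension is at most
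$$F_w=(|\mathcal A|+g)\,(m+1)\binom{m+w}{w}(|\mathcal A|+1)^{w+1}.\tag{3.1}$$

### 3.2 Finding Promising Plans using SAT

A test $b$ is *promising* at $h$ if $\Phi_b(h)\notin V_b$. A plan $a_1,\dots,a_T$ is *promising* from $h$ if:

1. each $\mathsf{pre}(a_i)$ is promising at $ha_1\cdots a_{i-1}$, and
2. $G$ evaluates to true when each literal $\ell$ in it is replaced by the statement that $\{\ell\}$ is promising at $ha_1\cdots a_T$.

Gaussian elimination checks these conditions in time polynomial in $T$, $F_w$, $|h|$ and the input size. Finding a promising plan of length $T$ is therefore a SAT instance of polynomial size. Step 2 solves it for $T=0,1,2,\dots$ until it obtains a plan.

The agent need not store $h$. It suffices to keep the ledger and, for each symbol, the counts in the suffix that begins at its last occurrence. Memory then grows only logarithmically with the number of steps.

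**Example 3.3.** Take $w=1$ in Example 2.1. Until $\mathsf{leave}$ succeeds, the signature for its precondition is $(1,n_1,n_2,n_3)$ apart from constant coordinates, where $n_i$ counts the presses of button $i$. Suppose that $\mathsf{leave}$ fails at once, and fails again after $\mathsf{press}_1$. The subspace now contains $(1,n,0,0)$ for every $n$. The agent will not try the door again until it has pressed a different button. □

## 4 Correctness and Complexity of Planning Algorithm

### 4.1 Actions with Known Preconditions

The following is our main result.

**Theorem 4.1.** *Suppose that the domain meets Condition 3.1 and has opacity at most $w$. Then Algorithm 1 has these properties.*

1. *A plan that it starts in a state $s$ has length at most $d(s)$. In particular, a plan that does not fail is optimal.*
2. *At most $F_w$ of its plans fail.*

*Hence it achieves the goal within $d(s^{(0)})+rF_w$ actions. For a sequence of goals that each meet Condition 3.1, at most $F_w$ plans fail in total, where the literals of all the goals are counted as tests.*

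*Proof.* The proof is in Section 8.1. □

For fixed $w$, the bound is polynomial in the size of the domain and linear in $r$. It does not depend on the number of hidden fluents.

Several familiar classes have low opacity. Call a domain:

- *consuming* if all tested literals are positive and actions delete only fluents that they require;
- *well-formed* if every effect changes its fluent whenever its action is executed in a reachable state;
- *undoable* if each action has a fixed sequence of actions that restores the previous state, in whichever reachable state the action was executed. The agent need not know this sequence.

**Corollary 4.2.** *Assume Condition 3.1.*

1. *If every action maps the states satisfying its precondition 1:1, the opacity is $0$. Then $O(m|\mathcal A|(|\mathcal A|+g))$ plans fail.*
2. *In a consuming, well-formed or undoable domain, the opacity is at most $m$. With a simplified signature, at most $|\mathcal A|(|\mathcal A|+1)^m+g(|\mathcal A|+1)$ plans fail.*
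3. *If, in case 2, each failed action reports one false literal of its precondition, the bound can be reduced to $2|\mathcal P|(|\mathcal A|+1)$.*

The agent does not have to be told the opacity.

**Corollary 4.3.** *A single algorithm, given neither $w$ nor $r$, achieves the goal within $3(r+1)2^wF_w$ actions in every domain that meets Condition 3.1, where $w$ is the opacity of that domain.*

The analysis also applies to the original algorithm of Chang and Amir. Here a *world* is an initial state together with effects for all actions.

**Corollary 4.4.** *Suppose that an agent only executes plans that succeed in some world of opacity at most $w$ that is consistent with all its observations. Then at most $F_w$ of its plans fail.*

For example, Chang and Amir's filter is exact when all the worlds it considers have 1:1 actions (their Theorem 3.6). Their Theorem 4.1 shows that finitely many plans fail in this case. Corollary 4.4 shows that the number is $O(m|\mathcal A|(|\mathcal A|+g))$. The three corollaries are proved in Section 8.2.

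### 4.2 Actions with Unknown Preconditions

Now suppose that the agent knows only the goal and the names of its actions. It need not even know which other fluents exist. Define the *full opacity* as in Definition 2.2, but with every action regarded as silent for every fluent.

**Theorem 4.5.** *Suppose that the domain meets Condition 3.1 and has full opacity at most $w$. There are signatures, computable without the preconditions, for which Theorem 4.1 holds with $(|\mathcal A|+g)(2|\mathcal A|+2)^w$ in place of $F_w$.*

*Proof.* The proof is in Section 8.3. □

An action that mentions $f$ is executable with only one value of $f$, so the new definition creates no erasers. Hence 1:1, well-formed and undoable domains all have full opacity at most $m$. Consuming domains may have large full opacity, and the next section shows that they become exponentially hard.

## 5 Lower Bounds

The results of this section apply to randomized agents with unlimited computation that know the family from which the domain is drawn. A family *forces $N$ failures* if every agent that reaches the goal with probability 1 in all its members has, in some member, at least $N$ failed actions in expectation. Each failed action is also a failed plan.

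All the domains below meet Condition 3.1 and have a single goal literal. Unless stated otherwise, the members of a family have the same preconditions.

**Theorem 5.1.** *For all $w\ge0$ and $B\ge2$, there is a family of opacity at most $w$, with $|\mathcal A|\le(3w+4)B$ and $m\le w+\log_2B+3$, that forces $B^{w+2}/8$ failures. For all $m,B\ge2$, there is a family of consuming domains with $|\mathcal A|\le(m+2)B$ that forces $(B^m-1)/2$ failures.*

*Proof.* The proof is in Section 8.4. □

For every fixed $w$, the first family matches (3.1) up to a polylogarithmic factor, so the exponent $w+2$ is optimal. The construction works for any division of $w$ among literals, from $w$ unthreatened literals to one literal with $w-1$ threats.

The next theorem shows that small departures from the tractable classes make the problem exponentially hard. It also separates acting from learning.

**Theorem 5.2.** *For every $n\ge1$ there are families with $|\mathcal A|=4n+5$, $r\le|\mathcal A|$ and positive preconditions of size at most 2 that force $(2^n-1)/2$ failures, under each of these restrictions:*

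1. *Every add effect is executed only when its fluent is false.*
2. *Every delete effect is executed only when its fluent is true.*
3. *The domains are consuming, but the preconditions are unknown.*

*There is also a family with these parameters, consuming and with known preconditions, in which identifying the set of executable histories with probability $2/3$ requires $2^n/3$ actions.*

*Proof.* The proof is in Section 8.5. □

In the last family, Corollary 4.2 yields optimal behavior on all but $O(n^3)$ plans. An agent that first identifies its action model and then plans is exponentially slower.

## 6 Related Work

The closest result is Theorem 4.2 of Chang and Amir (2006). When every fluent is observed every $k$ steps, it bounds the number of actions by
$$O\big(r|\mathcal A|2^m3^q+\max(r,2k)|\mathcal P|(3|\mathcal A|)^k\big),$$
where $q$ bounds the number of effects on the fluents of one precondition. We take from them the problem and the loop that executes a shortest plan not yet ruled out. Amir and Chang (2008) develop the underlying filtering algorithms, including the 1:1 case, but their bounds concern the processing of a given action sequence.

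Walsh and Littman (2008) bound the exploration needed for STRIPS actions when states are visible. Le, Juba and Stern (2024) learn safe models from partially observed demonstrations, under assumptions on how often fluents are revealed. Gösgens, Jansen and Geffner (2025; 2026) learn lifted models from supplied traces with little or no state information, and we borrow the notion of a well-formed domain from them. Requiring deleted fluents to be preconditions is a common convention in model learning (Aineto, Jiménez Celorrio, & Onaindia 2019). Online contingent planners (Brafman & Shani 2012) assume a known action model. To our knowledge, none of this work bounds the cost of reaching a goal when effects are unknown and fluents stay hidden.

Rivest and Schapire (1993) learn automata without resets, given counterexamples, in time polynomial in the number of states or in the diversity. Both can be exponential here. Polynomial bounds for POMDPs typically use restarts, and assume that the state is revealed by observations or by a short history (Liu et al. 2022; Uehara et al. 2022; Efroni et al. 2022).

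Our proofs use several known ideas. Bounding mistakes by the growth of a span, and pairing this with optimism, is standard (Li, Littman, & Walsh 2008; Wen & Van Roy 2013). Representing a predicate by the nonvanishing of a polynomial is studied by de Wolf (2003). One case of Lemma 8.1 is the state equation of Petri nets (Murata 1989; Bonet 2013). The other is reasoning by causal links and threats (McAllester & Rosenblitt 1991). Our lower bounds are combination locks in the sense of Moore (1956), and case 1 of Theorem 5.2 encodes the lock of Krishnamurthy, Agarwal and Langford (2016). The new elements are the opacity parameter, the signatures that make these tools apply to any STRIPS domain with hidden state, and the matching exponent.

## 7 Conclusion

An agent does not need to observe the state of a STRIPS domain regularly in order to achieve goals in it. For fixed opacity $w$, the worst-case number of failures grows as $|\mathcal A|^{w+2}$, up to factors depending on the sizes of the preconditions and the goal. An algorithm that executes no plan longer than an optimal one attains this bound.

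Our results concern actions and the sizes of SAT instances. Solving those instances may take exponential time, as in classical planning, and we report no experiments. We have not shown that multiplying the number of failures by $r$ is necessary. Conditional effects and effects with hidden random outcomes remain outside the analysis.

## 8 Appendix

### 8.1 Proof of Theorem 4.1

**Lemma 8.1.** *Let $\ell$ be a literal, and let $C$ be either the set of its threats or the set of its erasers. There is a vector $x_\ell$ such that, for every executable history $h$, the literal $\ell$ holds at $h$ if and only if $\langle x_\ell,v_{\ell,C}(h)\rangle\ne0$.*

*Proof.* Let $f$ be the fluent of $\ell$. The value of $f$ just after an anchor depends only on which anchor it is. After $\mathsf{start}$, it is the initial value. After an anchor with an effect on $f$, which includes every member of $C$, it is the value written. Any other anchor mentions $f$ and leaves it at the required value.

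For an anchor $a$, set $x_\ell(a)=1$ if $\ell$ holds after $a$, and $x_\ell(a)=0$ otherwise. A window consists of one anchor followed by non-anchors, and every non-anchor is silent for $f$. It remains to define $x_\ell$ on non-anchors.

Suppose that $C$ is the set of threats. Set $x_\ell(a)=1$ if $\ell$ is an effect of $a$, and $x_\ell(a)=0$ otherwise. No non-anchor turns $\ell$ false along an executable history. So $\ell$ holds at $h$ exactly when it held after the anchor or some later action has it as an effect. This is exactly when the inner product, a sum of nonnegative terms, is positive.

Suppose that $C$ is the set of erasers. A non-anchor $a$ either has no effect on $f$, or finds the same value of $f$ in all reachable states where it is executable. In both cases it changes the truth value of $\ell$ by a fixed amount in $\{-1,0,1\}$. Let $x_\ell(a)$ be this amount, or $0$ if $a$ is never executable. The inner product then equals the truth value of $\ell$ at $h$. □

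**Lemma 8.2.** *Let the test $b$ have opacity at most $w$ and hold at the executable history $h'$. Then $\Phi_b(h')$ is not in the span of the vectors $\Phi_b(h)$, where $h$ ranges over the prefixes of $h'$ at which $b$ is false.*

*Proof.* We first show that the ledger is correct for a guarded literal on a fluent $f$. After $a\in\mathcal A_f$, the fluent has a value that depends only on $a$. It keeps this value until the next member of $\mathcal A_f$, which succeeds and so must require this value. Thus a filled entry $(f,a)$ holds the value that $f$ has whenever $a$ is the last member of $\mathcal A_f$ in an executable history. In particular, a guarded literal that holds is not doubted.

Let $J$ be the set of unguarded literals of $b$. For $\ell\in J$, let $C_\ell$ be the smaller of its set of threats and its set of erasers. This is a pattern, since $b$ has opacity at most $w$. Let $e$ be the epoch of $b$ at $h'$. Define a linear form $\lambda$ on signatures by taking the block for $e$ and this pattern, and pairing it with $\bigotimes_{\ell\in J}x_\ell$.

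If a history $h$ has epoch $e$ and no literal of $b\setminus J$ is doubted at $h$, then
$$\lambda(\Phi_b(h))=\prod_{\ell\in J}\langle x_\ell,v_{\ell,C_\ell}(h)\rangle.\tag{8.1}$$
Otherwise $\lambda(\Phi_b(h))=0$.

At $h'$, all literals of $b$ hold. So (8.1) applies, and Lemma 8.1 gives $\lambda(\Phi_b(h'))\ne0$.

Now let $h$ be a prefix of $h'$ at which some $\ell\in b$ is false. It suffices to show that $\lambda(\Phi_b(h))=0$, and we may assume that $h$ has epoch $e$. If $\ell\in J$, a factor of (8.1) vanishes and we are done.

Otherwise $\ell$ is guarded. Let $f$ be its fluent, and let $a$ be the last member of $\mathcal A_f$ in $h$. Since $\ell$ is false at $h$ and true at $h'$, an action that mentions $f$ occurs between them. The entry $(f,a)$ is therefore filled at $h'$. The two histories have the same epoch, so the entry was already filled at $h$. It is correct, so $\ell$ is doubted at $h$ and the block is zero. □

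We now prove the theorem. Whenever step 2 is reached, each $V_b$ is spanned by signatures of prefixes of the current history at which $b$ was false. Let $s$ be the current state, and take a shortest correct plan from $s$, which exists by Condition 3.1.

Each precondition along this plan holds at an executable extension of the current history. By Lemma 8.2, it is promising there. Likewise, each goal literal that holds at the end of the plan is promising there. Since $G$ is monotone in its literals, the plan is promising. Step 2 therefore returns a plan of length at most $d(s)$, which proves part 1.

Suppose that an executed plan fails at an action $a$. Then $\mathsf{pre}(a)$ was promising at that history, so step 3(b) raises the dimension of $V_{\mathsf{pre}(a)}$. Suppose instead that $G$ is false at the end. By monotonicity, some goal literal is both promising and false, so step 5 raises a dimension. The dimensions sum to at most $F_w$, which proves part 2.

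The first plan has length at most $d(s^{(0)})$. It is followed by at most $F_w$ plans, each of length at most $r$. Neither part of the argument requires the goal to stay the same between plans, so the statement about sequences of goals also follows. □

### 8.2 Proofs of Corollaries 4.2–4.4

*Corollary 4.2.* An executable action with an effect on a fluent that it does not mention merges two states that differ only in that fluent. So all literals in a 1:1 domain are guarded, which gives part 1.

A consuming domain has no threats to tested literals, and a well-formed domain has no erasers. In an undoable domain, let $a$ have an effect on $f$. After $a$ and its undoing sequence, $f$ has the value written by the last of these actions with an effect on $f$. This value is independent of the starting state, and it equals the value of $f$ before $a$. So $a$ is not an eraser.

In all three classes, tested literals thus have opacity at most 1, and Lemma 8.1 holds with $C=\emptyset$. Use the signature $\bigotimes_{\ell\in b}v_{\ell,\emptyset}(h)$, of dimension $(|\mathcal A|+1)^{|b|}$. On executable histories, its pairing with $\bigotimes_{\ell\in b}x_\ell$ is nonzero exactly when $b$ holds. Hence Lemma 8.2 holds for this signature, and part 2 follows as in Section 8.1.

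For part 3, keep one subspace of $\mathbb Q^{|\mathcal A|+1}$ for each tested literal. Call a precondition promising when all its literals are, and on a failure extend the subspace of the reported literal. The same argument applies, and there are at most $2|\mathcal P|$ subspaces. □

*Corollary 4.3.* Keep separate subspaces for each parameter value $j=0,1,2,\dots$, created when first needed. Among all $j$ and all plans that are promising for parameter $j$, choose a pair that minimizes $(T+1)2^jF_j$, where $T$ is the length of the plan. To find it, try the pairs $(j,T)$ in increasing order of this quantity. Execute the plan and update the subspaces for $j$.

The dimension argument does not use the opacity of the domain, so at most $F_j$ plans chosen for $j$ fail. By Lemma 8.2, the value $j=w$ always offers a plan of length at most $r$. Put $Q=(r+1)2^wF_w$. Every plan chosen for $j$ then has length at most $Q/(2^jF_j)$. The failed plans use at most $\sum_jQ2^{-j}=2Q$ actions, and the last plan uses at most $Q$. □

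*Corollary 4.4.* For the analysis, maintain the subspaces of Algorithm 1 along the agent's run. In the world that justifies a plan, the agent's history is executable, and each recorded test is false at the recorded prefix. Lemma 8.2, applied to that world, shows that the plan is promising. If it fails, a dimension increases. □

### 8.3 Proof of Theorem 4.5

Replace every $\mathcal A_f$ by $\{\mathsf{start}\}$. A window vector then depends only on $C$, and we write it as $v_C(h)$. The proof of Lemma 8.1 is unchanged when threats and erasers are defined with all actions silent.

Give every test the same signature. It has a block $v_{C_1}(h)\otimes\dots\otimes v_{C_j}(h)$ for each tuple of sets with $j\ge0$ and $\sum_i(1+|C_i|)\le w$. There are $2^w$ sequences of positive integers with sum at most $w$. Each accounts for at most $(|\mathcal A|+1)^w$ coordinates, so the dimension is at most $(2|\mathcal A|+2)^w$. The agent keeps one subspace for each action and each goal literal.

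A guarded literal is now constant on reachable states. So if $b$ holds at $h'$ and is false at a prefix $h$, some unguarded literal of $b$ is false at $h$. The product (8.1) over the unguarded literals is a linear form in one block. It vanishes at $h$ and not at $h'$. This proves Lemma 8.2 for the new signatures, and the rest of Section 8.1 applies. □

### 8.4 Proof of Theorem 5.1

**Lemma 8.3.** *Let a secret be uniform on $N$ values, and call certain actions doors. Suppose that, until a door succeeds, the observations depend only on the actions attempted. Suppose also that, given the earlier actions, each attempt at a door succeeds for at most one value of the secret. An agent that opens a door with probability 1 first fails at least $(N-1)/2$ times in expectation.*

*Proof.* Fix the agent's random choices and follow the run in which every door fails. Its $i$th attempt at a door is the first success for at most one value of the secret. The average number of failures is therefore at least $(0+1+\dots+(N-1))/N$. □

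**The domain.** Write $w=w_1+\dots+w_j$ with positive integers $w_i$, taking $j=0$ if $w=0$. There are $B$ doors. The fluents are:

- keys $f_{d,i}$, for each door $d\in\{1,\dots,B\}$ and each $i\le j$;
- an address of $\lceil\log_2(B+1)\rceil$ bits;
- flags $c_0,\dots,c_{B+1}$ and a token;
- the positions of a circular track.

An action that moves along the track from $p$ to $p'$ requires $p\wedge\neg p'$ and reverses both. Initially only $c_0$, the token and the first position are true.

A lap of the track begins with $w$ stages, in each of which the agent chooses a number in $\{1,\dots,B\}$. Door $d$ has a secret code $z_d\in\{1,\dots,B\}^w$, with one entry per stage. For each $i\le j$ there is one *pick stage*, followed by $w_i-1$ *skip stages*.

- A pick stage has $B$ parallel actions. The $y$th adds $f_{d,i}$ for every door $d$ whose entry for this stage is $y$.
- A skip stage has $B$ consecutive steps. Step $y$ can be taken by an ordinary action, which deletes $f_{d,i}$ for every door $d$ whose entry for this stage is $y$. It can also be taken by a bypass action, which requires and deletes the token. A closing action requires the token to be false and restores it. Exactly one step is bypassed, and its number is the agent's choice.

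The stages end at a position $\mathsf{hall}$. Door $d$ requires $\mathsf{hall}$, the address $d$ and the keys $f_{d,1},\dots,f_{d,j}$. Its only effect is to set the address to $0$.

The track action that leaves $\mathsf{hall}$ adds all keys. It is followed by $B$ consecutive track actions, of which the $d$th requires and deletes the keys of door $d$. This completes the lap. Each lap thus begins with no keys. At $\mathsf{hall}$, all keys of door $d$ hold exactly when the choices of the current lap equal $z_d$.

Finally, let $d_1,\dots,d_B$ be a secret ordering of the doors. For $1\le t\le B+1$, the action $\mathsf{begin}_t$ requires address $0$ and $c_{t-1}\wedge\neg c_t$. It adds $c_t$ and, if $t\le B$, sets the address to $d_t$. The goal is $c_{B+1}$. The agent must therefore open all the doors in the secret order, and it can always finish doing so.

**Parameters.** The preconditions do not depend on the secrets. All literals other than keys are guarded, and $f_{d,i}$ has at most $w_i-1$ threats. So the opacity is at most $w$. There are at most $w(2B+1)+3B+2\le(3w+4)B$ actions, and no precondition has more than $w+\log_2B+3$ literals.

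**Failures.** Choose the ordering and the codes uniformly and independently. The success of an action other than a door depends only on the position, the token, the flags, and whether the address is $0$. A door that is not addressed always fails. For fixed random choices of the agent, everything it observes up to the success of $\mathsf{begin}_t$ is therefore determined by the pairs $(d_u,z_{d_u})$ with $u<t$.

Given these pairs, $(d_t,z_{d_t})$ is uniform on $(B-t+1)B^w$ values. Lemma 8.3 applies from the success of $\mathsf{begin}_t$ until the next door opens. The expected number of failures is thus at least
$$\sum_{t=1}^{B}\frac{(B-t+1)B^w-1}{2}\ \ge\ \frac{B^{w+1}(B-1)}4\ \ge\ \frac{B^{w+2}}8 .$$
Some member of the family attains this average.

**Consuming domains.** Use $m-1$ pick stages and no skip stages. Remove the address, the flags, the $\mathsf{begin}$ actions and all negative preconditions. Let every door add a goal fluent, and let the pick stages add keys only for one secret door. The domain is consuming, its preconditions have size at most $m$, and it has at most $(m+2)B$ actions. The secret door and its code take $B^m$ values, and Lemma 8.3 applies. □

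### 8.5 Proof of Theorem 5.2

Use position fluents and one further fluent $f$, initially false. Every action requires and deletes its source position and adds its target position.

A lap begins with two actions, $\mathsf{first}$ and $\mathsf{second}$, and continues through $n$ stages. Stage $i$ offers two routes $y\in\{0,1\}$, each consisting of an action $u_{i,y}$ followed by an action $u'_{i,y}$. The last stage ends at $\mathsf{hall}$. A door leads from $\mathsf{hall}$ to the goal position and also requires $f$. Two more actions lead back to the start, one from $\mathsf{hall}$ and one from the goal position. This gives $4n+5$ actions.

For a secret $z\in\{0,1\}^n$, call the route $(i,y)$ *wrong* if $y\ne z_i$. Apart from the door, only the following actions involve $f$.

| Family | $\mathsf{first}$ | $\mathsf{second}$ | wrong $u_{i,y}$ | wrong $u'_{i,y}$ |
|---|---|---|---|---|
| 1 | deletes $f$ | adds $f$ | | deletes $f$ |
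| 2 | | adds $f$ | adds $f$ | deletes $f$ |
| 3 | | adds $f$ | adds $f$ | requires and deletes $f$ |
| 4 | adds $f$ | requires and deletes $f$ | adds $f$ | |

In each family the goal can be reached by finishing the current lap and making at most one more, which takes at most $4n+3$ actions.

Families 1, 2 and 3 meet the corresponding restrictions. In each, every action other than the door succeeds exactly at its source position. Also, $f$ holds at $\mathsf{hall}$ exactly when the current lap followed $z$. Lemma 8.3 gives $(2^n-1)/2$ failures.

Family 4 is consuming, and its preconditions do not depend on $z$. Add to it a domain $D^*$ in which every route is wrong. The domain with secret $z$ behaves like $D^*$, except that the door fails at $\mathsf{hall}$ after a lap that followed $z$.

Suppose that a learner uses at most $t$ actions and is correct with probability at least $2/3$ in every member. When it runs in $D^*$, there is some $z$ after which it tries the door with probability at most $t/2^n$. In the domain with that secret, it gives the answer for $D^*$ with probability at least $2/3-t/2^n$. That answer is incorrect there, so this probability is at most $1/3$. Hence $t\ge2^n/3$. □
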